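\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem*{Condition}{Condition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}

\title{Null distribution of the maximum variance discrepancy test\\ based on a single random projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of Makigusa's theorem that the maximum variance discrepancy statistic converges under the null hypothesis to a weighted sum of chi-squared variables.
We project the data on one Gaussian direction and observe that the weighted sum is exactly the conditional variance of a projected observation.
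The theorem then follows from the Taylor expansion of a scalar characteristic function, with no appeal to a central limit theorem.
The same projection gives the limit under local alternatives and the consistency of the Gram matrix approximation.
\end{abstract}

\section{Introduction}
Given independent samples $X_1,\dots,X_n \overset{i.i.d.}{\sim} P$ and $Y_1,\dots,Y_m \overset{i.i.d.}{\sim} Q$, a kernel two-sample test decides whether $H_0:P=Q$ holds by comparing the images of the samples in a reproducing kernel Hilbert space.
The Maximum Mean Discrepancy (MMD) compares their means \cite{Gretton2012}.
In \cite{Makigusa}, the Maximum Variance Discrepancy (MVD), which compares their covariance operators, is introduced.
The main theorem there, Theorem 1, identifies the asymptotic null distribution of the MVD statistic as a multiple of $\sum_\ell \lambda_\ell Z_\ell^2$ with independent standard normal $Z_\ell$.

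There are two standard ways to obtain such a limit.
In \cite{Makigusa}, it is deduced from \cite{Boente}, which rests on the asymptotic normality of sample covariance operators \cite{Dauxois}.
This way needs the central limit theorem in Hilbert space, followed by the Karhunen--Lo\`eve expansion of the Gaussian limit.
The more elementary way is spectral truncation, as in Section 5.5.2 of \cite{Serfling}; see \cite{Fernandez} for a general version for kernel tests and Chapter 6 of \cite{Lin} for a recent account.
There, one applies the multivariate central limit theorem to $r$ coordinates, bounds the other coordinates uniformly in the sample sizes, and justifies exchanging the limits $r\to\infty$ and $n,m\to\infty$.

Our aim is a proof that needs none of these steps.
Both standard arguments first prove that a random vector is asymptotically Gaussian, and then compute the law of its squared norm.
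We use the $Z_\ell$ instead as the coefficients of a linear functional, which turns each observation into a real number.
Given the $Z_\ell$, these numbers are i.i.d.\ with variance $\sum_\ell\lambda_\ell Z_\ell^2$, so the limit variable is present before any limit is taken.
Computing one expectation in two orders then proves the theorem; this is display (\ref{Eq_key}).

The device of writing $\exp(-\norm{a}^2/2)$ as a Gaussian average is classical, and is known in physics as the Hubbard--Stratonovich transformation.
It appears in proofs of the Minlos--Sazonov theorem and in work on expansions for norms of sums in Hilbert space, such as \cite{Nagaev}.
The closest argument known to us is the probabilistic proof of Schoenberg's theorem in \cite{Kelker,Kingman,Khoshnevisan}, where the two orders of integration are combined with the law of large numbers.
Our contribution is to use the device to derive the limit laws of the test.

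This paper is organized in the following way.
Section \ref{MVD} fixes the notation.
Section \ref{null} states the main theorem.
Sections \ref{local} and \ref{Gram} state two further consequences of the method, which correspond to Theorems 3 and 4 of \cite{Makigusa}; the first supplies a term that is missing there.
Section \ref{Conclusion} concludes.
The proofs are collected in Section \ref{Proofs}, and that of the main theorem is contained in Section \ref{proof_null}.

\section{Maximum Variance Discrepancy}\label{MVD}
Let $k$ be a measurable real positive definite kernel on the sample space $\mathcal{H}$, with reproducing kernel Hilbert space $H(k)$.
We take $H(k)$ to be separable.
This is implicit in \cite{Makigusa}, where \cite{Boente} is applied to $H(k)$, and it is automatic for a continuous kernel on a separable space.
Let $H(k)^{\otimes2}$ be the space of Hilbert--Schmidt operators on $H(k)$.
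We write $a\otimes b$ for the operator $c\mapsto\langle b,c\rangle a$ and $a^{\otimes2}=a\otimes a$, so that $\norm{a\otimes b}=\norm{a}\norm{b}$.
Expectation with respect to $P$ is denoted by $\E_P$.

The mean and covariance of $P$ in $H(k)$ are
\[
\mu_k(P)=\E_P[k(\cdot,X)],\qquad \Sigma_k(P)=\E_P[(k(\cdot,X)-\mu_k(P))^{\otimes2}],
\]
and the MVD is $\norm{\Sigma_k(P)-\Sigma_k(Q)}$.
With $\widehat P$ and $\widehat Q$ the empirical distributions of the samples, the test statistic is the square of
\[
\widehat T_{n,m}=\norm{\Sigma_k(\widehat P)-\Sigma_k(\widehat Q)}.
\]

Suppose that $\E_P[k(X,X)^2]<\infty$, and put
\[
\varphi(x)=k(\cdot,x)-\mu_k(P),\qquad h(x)=\varphi(x)^{\otimes2}-\Sigma_k(P),\qquad \Upsilon=\E_P[h^{\otimes2}].
\]
Thus $\Upsilon$ is the covariance operator of $(k(\cdot,X)-\mu_k(P))^{\otimes2}$.
It is positive, with trace $\E_P\norm{h}^2\le\E_P\norm{\varphi}^4<\infty$.
Hence $H(k)^{\otimes2}$ has an orthonormal basis $(e_\ell)$ with $\Upsilon e_\ell=\lambda_\ell e_\ell$, where some $\lambda_\ell$ may be zero.
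The coordinates $h_\ell(x)=\langle h(x),e_\ell\rangle$ satisfy
\begin{equation}\label{Eq_coordinates}
\E_P[h_\ell]=0,\qquad \E_P[h_\ell h_s]=\lambda_\ell\delta_{\ell s},\qquad \sum_\ell\lambda_\ell<\infty .
\end{equation}

\section{Limit laws of the test statistic}
We work under the assumptions of \cite{Makigusa}.
\begin{Condition}
$\E_P[k(X,X)^2]$ and $\E_Q[k(Y,Y)^2]$ are finite, and $n,m\to\infty$ with $n/(n+m)\to\rho\in(0,1)$.
\end{Condition}
Throughout, $Z=(Z_\ell)$ is a sequence of independent $N(0,1)$ variables, independent of the data, and
\[
N=n+m,\qquad \kappa=\frac1\rho+\frac1{1-\rho}=\frac{1}{\rho(1-\rho)},\qquad V=\sum_\ell\lambda_\ell Z_\ell^2 .
\]
By (\ref{Eq_coordinates}), $V$ is finite almost surely.

\subsection{Asymptotic null distribution}\label{null}
The main result is Theorem 1 of \cite{Makigusa}.
\begin{Thm}\label{Thm_null}
If Condition holds and $P=Q$, then
\[
(n+m)\widehat T_{n,m}^2\toD\frac1{\rho(1-\rho)}\sum_\ell\lambda_\ell Z_\ell^2 .
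\]
\end{Thm}

\subsection{Asymptotic distribution under local alternatives}\label{local}
In this section, the second sample is drawn from $Q_{nm}=(1-N^{-1/2})P+N^{-1/2}Q$.
Put
\[
\zeta=\E_Q[h]=\Sigma_k(Q)-\Sigma_k(P)+(\mu_k(Q)-\mu_k(P))^{\otimes2},\qquad b_\ell=\langle\zeta,e_\ell\rangle .
\]
\begin{Thm}\label{Thm_local}
If Condition holds and $Y_1,\dots,Y_m\overset{i.i.d.}{\sim}Q_{nm}$, then
\[
(n+m)\widehat T_{n,m}^2\toD\sum_\ell\left(\sqrt{\kappa\lambda_\ell}\,Z_\ell+b_\ell\right)^2 .
\]
\end{Thm}
In \cite{Makigusa}, the limit is expressed through the integral operator $S_k$ on $L_2(P)$ with kernel $\langle h(x),h(y)\rangle$.
The next proposition translates between the two forms.
\begin{Prop}\label{Prop_translate}
Let $\theta_\ell$ be the positive eigenvalues of $S_k$, counted with multiplicity, and let $\Psi_\ell$ be corresponding orthonormal eigenfunctions.
Put $\zeta_\ell=\E_P[\langle\zeta,h\rangle\Psi_\ell]$, and let $\Pi$ be the orthogonal projection onto $\ker\Upsilon$.
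Then the limit in Theorem \ref{Thm_local} has the law of
\[
\kappa\sum_\ell\theta_\ell W_\ell^2+\norm{\Pi\zeta}^2,
\]
where the $W_\ell\sim N(\sqrt{\rho(1-\rho)}\,\zeta_\ell/\theta_\ell,1)$ are independent.
If $Q\ll P$, then $\Pi\zeta=0$.
\end{Prop}
\begin{Rem}
Theorem 3 of \cite{Makigusa} gives this formula without $\norm{\Pi\zeta}^2$.
That term cannot be dropped for general $Q$.
Let $P$ and $Q$ be point masses at $x$ and $y$, with $a=k(\cdot,y)-k(\cdot,x)\neq0$.
Then $S_k=0$.
On the other hand, $\widehat T_{n,m}=\widehat p(1-\widehat p)\norm{a}^2$, where $m\widehat p$ is binomial with parameters $m$ and $N^{-1/2}$.
Hence $N\widehat T_{n,m}^2\to\norm{a}^4>0$ in probability.
\end{Rem}

\subsection{Approximation by the Gram matrix spectrum}\label{Gram}
To calibrate the test, one replaces $\lambda_\ell$ by the eigenvalues $\widehat\lambda_\ell$ of $n^{-1}\sum_{i=1}^n\widehat h_i^{\otimes2}$, where
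\[
\widehat h_i=(k(\cdot,X_i)-\mu_k(\widehat P))^{\otimes2}-\Sigma_k(\widehat P).
\]
The positive $\widehat\lambda_\ell$ are also the positive eigenvalues of $G/n$, where $G=(\langle\widehat h_i,\widehat h_j\rangle)_{i,j\le n}$, because the two operators have the forms $A^*A$ and $AA^*$.
The following result contains Theorem 4 of \cite{Makigusa}; its counterpart for the MMD is due to \cite{Gretton2009}.
\begin{Thm}\label{Thm_Gram}
If $\E_P[k(X,X)^2]<\infty$, then for every bounded continuous $f$, as $n\to\infty$,
\[
\E\Big[f\Big(\sum_\ell\widehat\lambda_\ell Z_\ell^2\Big)\,\Big|\,X_1,\dots,X_n\Big]\to\E[f(V)]\quad\text{in }L_1 .
\]
In particular, $\sum_\ell\widehat\lambda_\ell Z_\ell^2\toD\sum_\ell\lambda_\ell Z_\ell^2$.
\end{Thm}

\section{Conclusion}\label{Conclusion}
We obtained the null limit of the MVD statistic by reading $\sum_\ell\lambda_\ell Z_\ell^2$ as the conditional variance of one real random variable.
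A local alternative shifts the conditional mean of this variable, which gives Theorem \ref{Thm_local}.
The Gram matrix approximation amounts to its sample variance, which gives Theorem \ref{Thm_Gram} without any perturbation inequality for eigenvalues.
The projection argument uses only that $h$ is centered and square integrable, so with $\varphi$ in place of $h$ it also gives the null limit of the plug-in MMD statistic.
It does rely on the statistic being a squared norm, whereas spectral truncation also covers indefinite kernels.

\section{Proofs}\label{Proofs}
We use two textbook facts about real random variables; see Sections XV.4 and XIII.1 of \cite{Feller}, respectively.
\begin{lemm}[Taylor expansion]\label{Lem_Taylor}
If $\E[\xi^2]<\infty$, then $\E[e^{\ii u\xi}]=1+\ii u\E[\xi]-u^2\E[\xi^2]/2+o(u^2)$ as $u\to0$.
\end{lemm}
\begin{lemm}[Continuity theorem]\label{Lem_Laplace}
If $\xi_n$ and $\xi$ take values in $[0,\infty)$ and $\E[e^{-s\xi_n}]\to\E[e^{-s\xi}]$ for all $s>0$, then $\xi_n\toD\xi$.
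\end{lemm}
For a real or vector valued function $f$ on $\mathcal H$, write
\[
\bar f_X=\frac1n\sum_{i=1}^nf(X_i),\qquad \bar f_Y=\frac1m\sum_{j=1}^mf(Y_j),\qquad Df=\sqrt N(\bar f_X-\bar f_Y).
\]

\subsection{Proof of Theorem \ref{Thm_null}}\label{proof_null}
\emph{Centering.}
We have $\Sigma_k(\widehat P)=\Sigma_k(P)+\bar h_X-\bar\varphi_X^{\otimes2}$ and $\Sigma_k(\widehat Q)=\Sigma_k(P)+\bar h_Y-\bar\varphi_Y^{\otimes2}$.
Therefore
\begin{equation}\label{Eq_centering}
\E\left|\sqrt N\,\widehat T_{n,m}-\norm{Dh}\right|\le\sqrt N\left(\E\norm{\bar\varphi_X}^2+\E\norm{\bar\varphi_Y}^2\right).
\end{equation}
The right side equals $\sqrt N(1/n+1/m)\E_P\norm{\varphi}^2$ and tends to $0$.
So it suffices to show that $\norm{Dh}^2\toD\kappa V$.

\medskip\noindent
\emph{Projection.}
Let $\gamma$ be the law of $Z$, and define
\begin{equation}\label{Eq_g}
g_Z(x)=\sum_\ell Z_\ell h_\ell(x).
\end{equation}
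The series converges in $L_2(\gamma\otimes P)$, since its terms are orthogonal with squared norms $\lambda_\ell$.
It has two properties.
\begin{itemize}
\item[(a)] Given $Z$, the variables $g_Z(X_i)$ and $g_Z(Y_j)$ are i.i.d.\ with mean $0$ and variance $V$.
Indeed, by (\ref{Eq_coordinates}) the partial sums have conditional moments $0$ and $\sum_{\ell\le r}\lambda_\ell Z_\ell^2$, and both moments pass to the $L_2$ limit.
\item[(b)] Given the data, $Dg_Z=\sum_\ell Z_\ell\langle Dh,e_\ell\rangle$ has law $N(0,\norm{Dh}^2)$, by Parseval's identity.
\end{itemize}

\noindent
\emph{Two orders of integration.}
Let $\psi_Z(u)=\int e^{\ii ug_Z(x)}dP(x)$.
By (a) and Lemma \ref{Lem_Taylor}, $\psi_Z(u)=1-Vu^2/2+o(u^2)$ for almost every $Z$.
Hence, for $t>0$, almost surely
\[
\psi_Z(t\sqrt N/n)^n\to e^{-t^2V/(2\rho)},\qquad \psi_Z(-t\sqrt N/m)^m\to e^{-t^2V/(2(1-\rho))}.
\]
We compute $\E[e^{\ii tDg_Z}]$ once by (b) and once by (a), and use dominated convergence with $|\psi_Z|\le1$:
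\begin{equation}\label{Eq_key}
\E\big[e^{-t^2\norm{Dh}^2/2}\big]
=\E\big[e^{\ii tDg_Z}\big]
=\E\Big[\psi_Z\Big(\tfrac{t\sqrt N}{n}\Big)^n\psi_Z\Big(-\tfrac{t\sqrt N}{m}\Big)^m\Big]
\to\E\big[e^{-t^2\kappa V/2}\big].
\end{equation}
By Lemma \ref{Lem_Laplace}, $\norm{Dh}^2\toD\kappa V$. \qed

\subsection{Proof of Theorem \ref{Thm_local}}
The bound (\ref{Eq_centering}) remains valid.
It still tends to $0$, because splitting into squared mean and variance gives
\[
\E\norm{\bar\varphi_Y}^2\le\frac1N\norm{\E_Q[\varphi]}^2+\frac1m\left(\E_P\norm{\varphi}^2+\E_Q\norm{\varphi}^2\right).
\]
Since $\E_Q\norm{h}^2<\infty$, the orthogonal series (\ref{Eq_g}) converges in $L_2(\gamma\otimes(P+Q))$, and we take $g_Z$ to be this limit.
As $Q_{nm}\le P+Q$, property (b) continues to hold.

Given $Z$, the function $g_Z$ is square integrable under $Q$, with mean $B=\sum_\ell b_\ell Z_\ell$.
Let $\chi_Z$ be its characteristic function under $Q$, and put $u=-t\sqrt N/m$.
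In (\ref{Eq_key}), the factor $\psi_Z(u)^m$ becomes $w^m$, where
\[
w=(1-N^{-1/2})\psi_Z(u)+N^{-1/2}\chi_Z(u).
\]
Lemma \ref{Lem_Taylor} gives $m(w-1)\to-t^2V/(2(1-\rho))-\ii tB$ almost surely.
Hence, by dominated convergence,
\[
\E\big[e^{-t^2\norm{Dh}^2/2}\big]\to\E\big[e^{-t^2\kappa V/2-\ii tB}\big].
\]
To identify the limit, let $Z'$ be an independent copy of $Z$ and put $c_\ell=\sqrt{\kappa\lambda_\ell}\,Z'_\ell+b_\ell$.
The series $R=\sum_\ell Z_\ell c_\ell$ converges in $L_2$.
Its law is $N(B,\kappa V)$ given $Z$, and $N(0,\sum_\ell c_\ell^2)$ given $Z'$.
Thus
\[
\E\big[e^{-t^2\kappa V/2-\ii tB}\big]=\E\big[e^{-\ii tR}\big]=\E\big[e^{-t^2\sum_\ell c_\ell^2/2}\big],
\]
and Lemma \ref{Lem_Laplace} applies. \qed

\subsection{Proof of Proposition \ref{Prop_translate}}
Define $A:H(k)^{\otimes2}\to L_2(P)$ by $Aa=\langle h(\cdot),a\rangle$.
Then $A^*f=\E_P[fh]$, so $A^*A=\Upsilon$ and $AA^*=S_k$.
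We may therefore form the eigenbasis of $\Upsilon$ from the vectors $e_\ell=A^*\Psi_\ell/\sqrt{\theta_\ell}$ together with an orthonormal basis of $\ker\Upsilon$.
For the former vectors, $\lambda_\ell=\theta_\ell$ and $b_\ell=\zeta_\ell/\sqrt{\theta_\ell}$, so
\[
\left(\sqrt{\kappa\lambda_\ell}\,Z_\ell+b_\ell\right)^2=\kappa\theta_\ell\left(Z_\ell+\frac{\zeta_\ell}{\sqrt\kappa\,\theta_\ell}\right)^2 .
\]
The latter vectors contribute $\norm{\Pi\zeta}^2$.
Finally, $\Pi h=0$ holds $P$-almost everywhere by (\ref{Eq_coordinates}).
If $Q\ll P$, it follows that $\Pi\zeta=\E_Q[\Pi h]=0$. \qed

\subsection{Proof of Theorem \ref{Thm_Gram}}
Put $U_i=\sum_\ell Z_\ell\langle\widehat h_i,e_\ell\rangle$, which converges in $L_2$, and
\[
\widehat V_n=\frac1n\sum_{i=1}^nU_i^2,\qquad V_n=\frac1n\sum_{i=1}^ng_Z(X_i)^2 .
\]
Given the data, $(U_1,\dots,U_n)$ has law $N(0,G)$.
Diagonalizing $G$ shows that $\widehat V_n$ and $\sum_\ell\widehat\lambda_\ell Z_\ell^2$ have the same conditional law.
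By (a) and the scalar law of large numbers applied given $Z$, we have $V_n\to V$ almost surely.

To compare $\widehat V_n$ with $V_n$, note that given the data, $U_i-g_Z(X_i)$ has second moment $\|\widehat h_i-h(X_i)\|^2$, and that
\[
\widehat h_i-h(X_i)=2\bar\varphi_X^{\otimes2}-\varphi(X_i)\otimes\bar\varphi_X-\bar\varphi_X\otimes\varphi(X_i)-\bar h_X .
\]
The triangle inequality in $\mathbb R^n$ and Jensen's inequality give
\begin{align*}
\E\big|\widehat V_n^{1/2}-V_n^{1/2}\big|
&\le\E\Big[\Big(\frac1n\sum_{i=1}^n\|\widehat h_i-h(X_i)\|^2\Big)^{1/2}\Big]\\
&\le\E\Big[2\norm{\bar\varphi_X}^2+2\norm{\bar\varphi_X}\Big(\frac1n\sum_{i=1}^n\norm{\varphi(X_i)}^2\Big)^{1/2}+\norm{\bar h_X}\Big].
\end{align*}
This is $O(n^{-1/2})$ by the Cauchy--Schwarz inequality, since $\E\norm{\bar\varphi_X}^2$ and $\E\|\bar h_X\|^2$ are $O(1/n)$.
Hence $\widehat V_n\to V$ in probability.
Because $V$ is independent of the data,
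\[
\E\left|\E[f(\widehat V_n)\mid X_1,\dots,X_n]-\E[f(V)]\right|\le\E\big|f(\widehat V_n)-f(V)\big|\to0,
\]
which is the assertion. \qed

\end{document}
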